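# A SHORT PROOF OF PETRUSHEV'S THEOREM ON APPROXIMATION BY RIDGE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge2$, and let the univariate spaces $X_n$ approximate functions of Sobolev smoothness $s>0$ in $L_2[-1,1]$ with error $O(n^{-s})$. Petrushev proved that sums of ridge functions with profiles in $X_n$ and $O(n^{d-1})$ suitable fixed directions then approximate functions of Sobolev smoothness $\lambda=s+(d-1)/2$ in $L_2$ of the unit ball of $\mathbf R^d$ with error $O(n^{-\lambda})$. We give a short proof by duality, which rests on Plancherel's theorem and one elementary sampling lemma. The same lemma gives the weighted form of the theorem. No cubature formulas or localized polynomial kernels are needed, and any finite set of directions with covering radius $O(1/n)$ may be used.

**Key words.** ridge functions, degree of approximation, duality, Radon transform, neural networks

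**AMS subject classifications.** 41A25, 41A30, 41A63

## 1. Introduction.

Let $\mathbf B^d$ and $\mathbf S^{d-1}$ be the unit ball and the unit sphere of $\mathbf R^d$, $d\ge2$, and let $I:=[-1,1]$. The ridge function with profile $r$ and direction $\omega$ is $x\mapsto r(x\cdot\omega)$. A finite-dimensional space $X_n$ of real functions on $I$ and a finite set $\Omega_n\subset\mathbf S^{d-1}$ generate the space

$$
Y_n:=\operatorname{span}\{r(x\cdot\omega):\ r\in X_n,\ \omega\in\Omega_n\}. \tag{1.1}
$$

When $X_n$ is spanned by shifts of an activation function, the elements of $Y_n$ are neural networks with one hidden layer and prescribed inner weights.

Fix $s>0$ and put

$$
\kappa:=(d-1)/2,\qquad \lambda:=s+\kappa .
$$

Write $E(u,X)_H$ for the distance from $u$ to $X$ in the norm of $H$, and suppose that

$$
E(u,X_n)_{L_2(I)}\le c_0n^{-s}\|u\|_{W^s(L_2(I))},\qquad u\in W^s(L_2(I)). \tag{1.2}
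$$

Petrushev [P] constructed sets $\Omega_n$ of $O(n^{d-1})$ directions for which (1.2) implies

$$
E(f,Y_n)_{L_2(\mathbf B^d)}\le c\,n^{-\lambda}\|f\|_{W^\lambda(L_2(\mathbf B^d))},\qquad f\in W^\lambda(L_2(\mathbf B^d)). \tag{1.3}
$$

Up to a dilation, this is [P, Theorem 8.2]. It is deduced there from [P, Theorem 7.1], which reaches the same conclusion from a weighted version of (1.2). The case $d=2$ is due to DeVore, Oskolkov, and Petrushev [DOP].

We prove both theorems, for all $d\ge2$, all real $s>0$, and all $n\ge1$. About the directions we assume only that, for a fixed $a>0$,

$$
\text{each point of }\mathbf S^{d-1}\text{ lies within distance }a/n\text{ of }\Omega_n. \tag{1.4}
$$

A maximal $1/n$-separated subset of the sphere satisfies (1.4) with $a=1$ and has $O(n^{d-1})$ points. The sets of [P] also satisfy (1.4); see section 5.

The proof in [P] builds an approximant. It expands $f$ in ridge polynomials and discretizes the expansion by a specially constructed cubature formula. The low frequencies of the univariate errors are cancelled by a lemma of Kashin, and the high frequencies are controlled by localized kernels obtained from theorems of Kogbetliantz and Stein. The weight is then removed by means of a differential operator and interpolation. Li, Mao, and Xu [LMX, Theorem 5] extend the result to all quasi-uniform directions, using known cubature formulas for scattered nodes and keeping the rest of this scheme.

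We know of no other proof for general $X_n$. There are other approaches for particular activation functions. Liu, Mao, and Xu [LiuMX] treat truncated powers by spherical harmonics, while Mao, Siegel, and Xu [MSX] treat them by the Radon transform, with inner weights that depend on $f$. Fu and Wang [FW] and Bi and Deng [BD] discretize ridge representations for certain smooth activations.

Our proof examines the error $g$ of best approximation, which is orthogonal to $Y_n$. By (1.2), this orthogonality forces $\hat g$ to be small at low frequencies on each line $\mathbf R\omega$, $\omega\in\Omega_n$. Up to a radius of order $n$, these lines are close enough together to control $\hat g$ between them. Beyond that radius they are, after thinning, far enough apart that their total energy is bounded by a multiple of $\|g\|^2$. Hence $g$ is small in a negative Sobolev norm, and (1.3) follows. Cubature and localized kernels are thereby replaced by a comparison of areas of spherical caps, and Kashin's lemma by a subtraction. The unweighted theorem is obtained directly, without orthogonal polynomials.

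We claim novelty only for the proof, and it draws on familiar ideas. The duality step is of Aubin–Nitsche type. The gain of $\kappa$ derivatives is the classical smoothing property of the Radon transform [N, Chapter II]. Our majorants are of Plancherel–Pólya and Peetre type [T, Chapter 1]. Absorbing an oscillation term is a standard way to prove sampling inequalities; compare [G], [MNW]. The insight that the low frequencies must be eliminated comes from [DOP] and [P]. The sources for the weighted case are given in section 4.

Section 2 contains the sampling lemma. The unweighted theorem is proved in section 3 and the weighted theorem in section 4; these two sections are independent of each other. Section 5 matches our statements with those of [P].

We write $\hat f(z):=\int_{\mathbf R^k}f(x)e^{-ix\cdot z}dx$ and

$$
\|f\|^2_{W^\alpha(L_2(\mathbf R^k))}:=(2\pi)^{-k}\int_{\mathbf R^k}|\hat f(z)|^2(1+|z|)^{2\alpha}dz .
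$$

On $I$ or $\mathbf B^d$, the Sobolev norm is the infimum of this norm over all extensions. By the standard extension and interpolation theorems [A], it is equivalent to the norm used in [P]. The functions being approximated are real. The surface measure $d\xi$ on $\mathbf S^{d-1}$ is normalized to have mass one. Unless otherwise stated, $c$ denotes a positive constant that depends only on $d,s,a,c_0$ and may change from line to line.

## 2. A sampling lemma.

Let $T$ be either $\mathbf R$ with Lebesgue measure or $\{0,1,2,\dots\}$ with counting measure. We regard $\tau\in T$ as a frequency and put $\rho=\rho(\tau):=1+|\tau|$. For a function $F$ on $T\times\mathbf S^{d-1}$, let

$$
[F]_\beta^2:=\int_T\int_{\mathbf S^{d-1}}|F(\tau,\xi)|^2\rho^{2\beta}\,d\xi\,d\tau .
$$

We shall use that a ball of radius $t$ in $\mathbf R^d$ meets $\mathbf S^{d-1}$ in a set of measure at most $ct^{d-1}$. If its center is on the sphere and $t\le1$, this measure is also at least $c^{-1}t^{d-1}$.

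**LEMMA 2.1.** *Let $\Omega_n$ satisfy (1.4) and let $b\ge1$. Let $F$ (complex valued) and $M\ge0$ be continuous functions on $T\times\mathbf S^{d-1}$ with the following properties.*

(a) *If $|\xi-\eta|\le1/\rho$, then*
$$
|F(\tau,\eta)|\le M(\tau,\xi),\qquad |F(\tau,\xi)-F(\tau,\eta)|\le\rho\,|\xi-\eta|\,M(\tau,\xi).
$$

(b) $[M]_{-s}\le b\,[F]_{-s}<\infty$.

(c) *For each $\omega\in\Omega_n$,*
$$
\int_T|F(\tau,\omega)|^2\rho^{-2s}d\tau\le b^2n^{-2s}\int_T|F(\tau,\omega)|^2d\tau<\infty .
$$

*Then $[F]_{-s}\le c\,n^{-\lambda}[M]_\kappa$, where $c$ depends only on $d,s,a,b$.*

*Proof.* The constants in this proof depend only on $d,s,a,b$. Put

$$
\varepsilon:=\frac1{4b},\qquad N:=n\min\Big\{\frac\varepsilon a,\ (2b^2)^{-1/(2s)}\Big\},\qquad h:=\frac\varepsilon N ,
$$

so that $h\ge a/n$ and $b^2n^{-2s}\le\frac12N^{-2s}$. Split $T$ into $T_0:=\{\rho\le N\}$, which may be empty, and $T_1:=\{\rho>N\}$. Let $\Lambda$ be a maximal subset of $\Omega_n$ with mutual distances at least $h$. By (1.4), each point of the sphere lies within $2h$ of $\Lambda$.

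On $T_0$ we have $b^2n^{-2s}\le\frac12\rho^{-2s}$. The contribution of $T_0$ to the right side of (c) is therefore at most half of the left side. Subtracting it, we get

$$
\int_T|F(\tau,\omega)|^2\rho^{-2s}d\tau\le N^{-2s}\int_{T_1}|F(\tau,\omega)|^2d\tau,\qquad\omega\in\Lambda. \tag{2.1}
$$

Let $\tau\in T_1$. The caps of radius $\varepsilon/(2\rho)<h/2$ about the points of $\Lambda$ are disjoint. By (a), $|F(\tau,\omega)|\le M(\tau,\xi)$ for all $\xi$ in the cap about $\omega$. Averaging over each cap gives

$$
\sum_{\omega\in\Lambda}|F(\tau,\omega)|^2\le c\,\rho^{d-1}\int_{\mathbf S^{d-1}}M(\tau,\xi)^2d\xi .
$$

Together with (2.1), this yields

$$
\sum_{\omega\in\Lambda}\int_T|F(\tau,\omega)|^2\rho^{-2s}d\tau\le cN^{-2s}[M]_\kappa^2 . \tag{2.2}
$$

Now let $\tau\in T_0$. If $|\xi-\omega|\le2h$, then $\rho|\xi-\omega|\le2\varepsilon<1$, and (a) gives $|F(\tau,\xi)|^2\le2|F(\tau,\omega)|^2+8\varepsilon^2M(\tau,\xi)^2$. Assign to each $\xi$ a nearest point $\omega\in\Lambda$ and integrate:

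$$
\int_{\mathbf S^{d-1}}|F(\tau,\xi)|^2d\xi\le c\,h^{d-1}\sum_{\omega\in\Lambda}|F(\tau,\omega)|^2+8\varepsilon^2\int_{\mathbf S^{d-1}}M(\tau,\xi)^2d\xi . \tag{2.3}
$$

Multiply (2.3) by $\rho^{-2s}$, integrate over $T_0$, and apply (2.2). On $T_1$, use simply $|F|\le M$ and $\rho^{-2s}\le N^{-2\lambda}\rho^{2\kappa}$. The result is

$$
[F]_{-s}^2\le c\,h^{d-1}N^{-2s}[M]_\kappa^2+8\varepsilon^2[M]_{-s}^2+N^{-2\lambda}[M]_\kappa^2 .
$$

By (b), the middle term is at most $\frac12[F]_{-s}^2$ and can be moved to the left. Since $h^{d-1}N^{-2s}\le N^{-2\lambda}=c\,n^{-2\lambda}$, the lemma follows. $\square$

## 3. Approximation by ridge functions.

**THEOREM 3.1.** *Let $d\ge2$, $s>0$, and $n\ge1$. If the finite-dimensional space $X_n\subset L_2(I)$ satisfies (1.2) and the finite set $\Omega_n$ satisfies (1.4), then (1.3) holds with $c$ depending only on $d,s,a,c_0$.*

*Proof.* Let $R$ be the orthogonal projection of $f$ onto $Y_n$ in $L_2(\mathbf B^d)$, and extend $g:=f-R$ by zero outside the ball. For $\gamma\in\{0,\lambda\}$ put

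$$
J_\gamma:=\int_{\mathbf R^d}|\hat g(z)|^2(1+|z|)^{-2\gamma}dz .
$$

Since $g\perp R$, we have $\int g^2=\int g\tilde f$ for every extension $\tilde f$ of $f$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$
\|g\|_{L_2(\mathbf B^d)}^2\le c\,J_\lambda^{1/2}\,\|f\|_{W^\lambda(L_2(\mathbf B^d))}.
$$

As $J_0=(2\pi)^d\|g\|^2_{L_2(\mathbf B^d)}$, it suffices to prove

$$
J_\lambda\le c\,n^{-2\lambda}J_0 . \tag{3.1}
$$

We apply Lemma 2.1 with $T=\mathbf R$ and $F(\tau,\xi):=\hat g(\tau\xi)$.

*Condition* (a). Fix $\phi\in C_c^\infty(\mathbf R^d)$ with $\phi=1$ on $\mathbf B^d$. Then $\hat g=(2\pi)^{-d}\hat g*\hat\phi$, and $\hat\phi$ and $\nabla\hat\phi$ decay faster than any power. Put $L:=2\lambda+d+1$. For $|z'-z|\le1$ we obtain

$$
|\hat g(z')|+|\nabla\hat g(z')|\le c\int_{\mathbf R^d}\frac{|\hat g(y)|\,dy}{(1+|z-y|)^{L}}\le c_1\Big(\int_{\mathbf R^d}\frac{|\hat g(y)|^2\,dy}{(1+|z-y|)^{L}}\Big)^{1/2}=:K(z),
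$$

with $c_1=c_1(d,s)$. Since $|\tau\xi-\tau\eta|\le\rho|\xi-\eta|$, condition (a) holds with $M(\tau,\xi):=K(\tau\xi)$.

*Condition* (b). In polar coordinates,

$$
[M]_{\kappa-\gamma}^2=c\int_{\mathbf R^d}K(z)^2(1+|z|)^{-2\gamma}(1+1/|z|)^{d-1}dz,
$$

and the same formula holds with $F,|\hat g|$ in place of $M,K$. In particular, $J_\gamma\le c[F]_{\kappa-\gamma}^2$. Now insert the definition of $K$, use

$$
(1+|z|)^{-2\gamma}\le(1+|y|)^{-2\gamma}(1+|z-y|)^{2\lambda},
$$

and integrate first in $z$. The integral $\int(1+|z-y|)^{-d-1}(1+1/|z|)^{d-1}dz$ is bounded uniformly in $y$, because the second factor is integrable for $|z|\le1$ and bounded for $|z|>1$. Thus

$$
[M]_{\kappa-\gamma}^2\le cJ_\gamma\le c[F]_{\kappa-\gamma}^2,\qquad\gamma\in\{0,\lambda\}. \tag{3.2}
$$

All these quantities are finite, since $|F|\le M$ and $J_\gamma\le J_0$. The case $\gamma=\lambda$ is (b).

*Condition* (c). For $\omega\in\Omega_n$, let $g_\omega(t)$ be the integral of $g$ over the hyperplane $x\cdot\omega=t$. This function vanishes outside $I$, and it is in $L_2$ by the Cauchy–Schwarz inequality. Fubini's theorem gives

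$$
\hat g_\omega(\tau)=F(\tau,\omega),\qquad \int_Ig_\omega r=\int_{\mathbf B^d}g(x)\,r(x\cdot\omega)\,dx=0\quad(r\in X_n).
$$

Define the real function $u$ by $\hat u:=\rho^{-2s}\hat g_\omega$, and let $r\in X_n$ be its best approximation in $L_2(I)$. By (1.2),

$$
\|u\|^2_{W^s(L_2(\mathbf R))}=\int_Ig_\omega u=\int_Ig_\omega(u-r)\le c_0n^{-s}\|g_\omega\|_{L_2(\mathbf R)}\|u\|_{W^s(L_2(\mathbf R))}.
$$

Hence $\|u\|^2_{W^s(L_2(\mathbf R))}\le c_0^2n^{-2s}\|g_\omega\|^2_{L_2(\mathbf R)}$. By Plancherel's theorem, this is (c) for any $b\ge c_0$.

Lemma 2.1 now applies with $b$ depending only on $d,s,c_0$. Together with (3.2), it gives

$$
J_\lambda\le c[F]_{-s}^2\le c\,n^{-2\lambda}[M]_\kappa^2\le c\,n^{-2\lambda}J_0,
$$

which is (3.1). $\square$

## 4. The weighted theorem.

In this section $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure on $\mathbf B^d$, normalized to have mass one. Let $w$ be the multiple of $(1-t^2)^{(d-1)/2}$ with $\int_Iw=1$. For each $\xi\in\mathbf S^{d-1}$, the map $u\mapsto u(x\cdot\xi)$ is then an isometry of $L_2(I,w)$ into $L_2(\mathbf B^d)$. Let $U_0,U_1,\dots$ be the orthonormal polynomials for $w$. As in [P], define

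$$
\Big\|\sum_mu_mU_m\Big\|^2_{W^s(L_2(I,w))}:=\sum_m(m+1)^{2s}u_m^2 .
$$

**THEOREM 4.1.** *Let $d\ge2$, $s>0$, and $n\ge1$. Suppose that the finite-dimensional space $X_n\subset L_2(I,w)$ satisfies*

$$
E(u,X_n)_{L_2(I,w)}\le c_0n^{-s}\|u\|_{W^s(L_2(I,w))},\qquad u\in W^s(L_2(I,w)), \tag{4.1}
$$

*and that the finite set $\Omega_n$ satisfies (1.4). Then (1.3) holds with $c$ depending only on $d,s,a,c_0$.*

Here the polynomial degree plays the part of the frequency. Let $V_m$ be the space of polynomials on $\mathbf B^d$ of degree at most $m$ that are orthogonal to all polynomials of degree less than $m$. Let $Q_m$ be the orthogonal projector onto $V_m$. Since polynomials are dense, $L_2(\mathbf B^d)=\bigoplus_mV_m$. Counting monomials gives $\dim V_m=\binom{m+d-1}{d-1}\asymp(m+1)^{d-1}$. We write $U_{m,\xi}(x):=U_m(x\cdot\xi)$.

We need two known facts, and we prove both. The first is a form of the singular value decomposition of the Radon transform [D]; see also [P, Theorem 3.1]. Formula (4.2) and its derivation are as in [X, Proposition 5.3]. We follow it with a Rellich-type identity and a dimension count, which avoid all computation with special functions.

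**LEMMA 4.1.** *For $g\in L_2(\mathbf B^d)$ and $m\ge0$,*

$$
\|Q_mg\|^2=\dim V_m\int_{\mathbf S^{d-1}}\langle g,U_{m,\xi}\rangle^2d\xi .
$$

*Proof.* For a polynomial $p$, let $p_\xi(t)$ be the mean of $p(t\xi+\sqrt{1-t^2}\,y)$ over $y$ in the unit ball of $\xi^\perp$. The terms that are odd in $y$ have mean zero, so $p_\xi$ is a polynomial of degree at most $\deg p$. Moreover,

$$
p_\xi(1)=p(\xi),\qquad\langle p,U_{k,\xi}\rangle=\int_Ip_\xi U_kw\quad(k\ge0).
$$

It follows that $U_{m,\xi}\in V_m$. So it is enough to prove the lemma for $g=p\in V_m$. In that case $p_\xi$ is orthogonal to $U_k$ for $k<m$, and hence $p_\xi=\langle p,U_{m,\xi}\rangle U_m$. At $t=1$ this reads

$$
p(\xi)=U_m(1)\langle p,U_{m,\xi}\rangle . \tag{4.2}
$$

The polynomial $x\cdot\nabla p-mp$ has degree less than $m$, so it is orthogonal to $p$. With our normalizations, the divergence theorem for the field $p(x)^2x$ gives

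$$
d\int_{\mathbf S^{d-1}}p(\xi)^2d\xi=d\,\|p\|^2+2\langle p,x\cdot\nabla p\rangle=(d+2m)\|p\|^2 .
$$

Comparing with (4.2), we see that $U_m(1)\ne0$ and that $\int\langle p,U_{m,\xi}\rangle^2d\xi=\theta_m\|p\|^2$, with $\theta_m$ independent of $p\in V_m$. Sum this identity over an orthonormal basis of $V_m$. Since $U_{m,\xi}$ is a unit vector of $V_m$, we get $1=\theta_m\dim V_m$. $\square$

The second fact is a form of Jackson's theorem.

**LEMMA 4.2.** *For $f\in W^\lambda(L_2(\mathbf B^d))$,*

$$
\sum_{m\ge0}(m+1)^{2\lambda}\|Q_mf\|^2\le c\,\|f\|^2_{W^\lambda(L_2(\mathbf B^d))}.
$$

*Proof.* Let $f$ also denote an extension in $W^\lambda(L_2(\mathbf R^d))$, and let $m\ge1$. In the Fourier inversion formula for $f$, keep only $|z|\le m/6$, and replace $e^{ix\cdot z}$ by its Taylor polynomial of degree $m-1$. For $x\in\mathbf B^d$, the Taylor remainder is at most $(m/6)^m/m!\le2^{-m}$. We obtain a polynomial of degree less than $m$, and comparing $f$ with it gives

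$$
\sum_{k\ge m}\|Q_kf\|^2\le c\int_{|z|>m/6}|\hat f(z)|^2dz+c\,4^{-m}m^d\|f\|^2_{L_2(\mathbf R^d)}.
$$

Multiply by $m^{2\lambda-1}$ and sum over $m$, using $\sum_{1\le m\le t}m^{2\lambda-1}\asymp t^{2\lambda}$ for $t\ge1$. Finally, add $\|Q_0f\|^2\le\|f\|^2$ and take the infimum over extensions. $\square$

*Proof of Theorem* 4.1. Let $g:=f-R$, where $R$ is the orthogonal projection of $f$ onto $Y_n$. For $\gamma\in\{0,\lambda\}$, now put $J_\gamma:=\sum_m(m+1)^{-2\gamma}\|Q_mg\|^2$. By Lemma 4.2,

$$
J_0=\|g\|^2=\langle g,f\rangle\le c\,J_\lambda^{1/2}\|f\|_{W^\lambda(L_2(\mathbf B^d))},
$$

so it again suffices to show that $J_\lambda\le cn^{-2\lambda}J_0$. We apply Lemma 2.1 with $T=\{0,1,\dots\}$, $\rho=m+1$, and $F(m,\xi):=\langle g,U_{m,\xi}\rangle$. By Lemma 4.1,

$$
[F]^2_{\kappa-\gamma}\asymp J_\gamma<\infty. \tag{4.3}
$$

*Condition* (a). We use harmonic extension, a familiar device for norm inequalities on the sphere (compare [MO]). The function $F(m,\cdot)$ is a polynomial of degree at most $m$. On the sphere it therefore agrees with a sum $H=H_0+\dots+H_m$, where $H_k$ is a homogeneous harmonic polynomial of degree $k$, and the $H_k$ are orthogonal on the sphere [SW, Chapter IV, section 2].

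By the mean value property, $H$ equals its convolution with a smooth radial bump of integral one, dilated to have radius $1/\rho$. Hence, by the Cauchy–Schwarz inequality, for $|y'-\xi|\le1/\rho$,

$$
H(y')^2+\rho^{-2}|\nabla H(y')|^2\le c_2\,\rho^d\int_{|y-\xi|\le2/\rho}H(y)^2dy=:M(m,\xi)^2 ,
$$

with $c_2=c_2(d)$. This gives (a).

*Condition* (b). For $0\le t\le1+2/\rho$ and $k\le m$, we have $t^{2k}\le e^4$. By orthogonality, $\int H(t\xi)^2d\xi\le e^4\int F(m,\xi)^2d\xi$ for these $t$. Fubini's theorem and polar coordinates now give

$$
\int_{\mathbf S^{d-1}}M(m,\xi)^2d\xi\le c\,\rho\int_{||y|-1|\le2/\rho}H(y)^2dy\le c\int_{\mathbf S^{d-1}}F(m,\xi)^2d\xi . \tag{4.4}
$$

With (4.3), this proves (b).

*Condition* (c). Let $\omega\in\Omega_n$. By Bessel's inequality, $g_\omega:=\sum_mF(m,\omega)U_m$ belongs to $L_2(I,w)$. For all $v\in L_2(I,w)$ we have $\int_Ig_\omega vw=\langle g,v(x\cdot\omega)\rangle$, so $g_\omega\perp X_n$. Put $u:=\sum_m\rho^{-2s}F(m,\omega)U_m$. By (4.1),

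$$
\|u\|^2_{W^s(L_2(I,w))}=\int_Ig_\omega uw\le c_0n^{-s}\|g_\omega\|_{L_2(I,w)}\|u\|_{W^s(L_2(I,w))}.
$$

Thus $\sum_m\rho^{-2s}F(m,\omega)^2\le c_0^2n^{-2s}\sum_mF(m,\omega)^2$, which is (c).

Lemma 2.1, (4.3), and (4.4) yield

$$
J_\lambda\le c[F]^2_{-s}\le c\,n^{-2\lambda}[M]^2_\kappa\le c\,n^{-2\lambda}[F]^2_\kappa\le c\,n^{-2\lambda}J_0 .\qquad\square
$$

## 5. An example and further remarks.

**REMARK 5.1.** The directions of [P, section 4] form a product grid in spherical coordinates. Each of the $d-1$ angles of any point lies within $\pi/k$ of a grid value, where $k=2(d-1)n+d-2$. Changing one angle by $t$ moves the point by at most $|t|$, so (1.4) holds with $a=\pi/2$. Theorem 4.1 therefore contains [P, Theorem 7.1] with its original directions. Likewise Theorem 3.1, after the dilation $x\mapsto x/2$, contains [P, Theorem 8.2].

**REMARK 5.2.** Suppose that $\lambda$ is an integer and that $Y_n$ contains all polynomials $p$ of degree less than $\lambda$. Apply (1.3) to $f-p$ and minimize over $p$. By the Poincaré inequality, the norm in (1.3) may then be replaced by the seminorm of order $\lambda$, as in [P, Remark 7.1].

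As an example, let $\sigma:=\chi_{[0,\infty)}$ and let $X_n$ be spanned by $\sigma(t+1-2j/n)$, $0\le j<n$. This is the space of step functions on $n$ equal subintervals of $I$. The Poincaré inequality on each subinterval gives (1.2) with $s=1$. Take for $\Omega_n$ a maximal $1/n$-separated set. Then $Y_n$ consists of networks with $O(n^d)$ fixed threshold units, and Theorem 3.1 gives the error $O(n^{-(d+1)/2})$ in $L_2(\mathbf B^d)$ for $f\in W^{(d+1)/2}(L_2(\mathbf B^d))$.

In both theorems the approximant is the orthogonal projection of $f$ onto $Y_n$. It depends linearly on $f$, but the proof supplies no explicit formula for its profiles. Like [P], we treat only the metric of $L_2$.
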